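\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Ask Two Experts What Comes Next:\\ Learning To Generate Without Hallucinating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model trained on expert data should reproduce what it is able to learn and abstain on the rest. \citet{johnson} showed that a model of \emph{pairs} of responses can bound its own hallucination rate if it is perfectly calibrated over all pairs. For sequences, checking this hypothesis can take exponentially many examples, and a model that satisfies it may still have to abstain on everything. We give a polynomial-time algorithm that removes both obstacles. It shows its own partial outputs to two experts and asks each for one more token. With no assumption on the experts, the resulting generator hallucinates with probability at most $\beta+\eps$, for any chosen budget $\beta$. It also produces all but $\eps$ of what \emph{any} accurate finite-state model can produce within that budget, even when the experts behave arbitrarily outside that model's unknown domain. The way the pairs are collected is essential. The same guarantee is impossible with one label at a time and needs exponentially many pairs of complete responses. Assuming that learning with errors is hard, no efficient algorithm achieves it from paired demonstrations even if they may share a prefix of any chosen length.
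\end{abstract}

\section{Introduction}

Suppose we train a model to imitate experts who write sentences such as ``The bridge can carry 40 tons.'' The next token may be unpredictable for three reasons. The experts may be choosing freely among equally good wordings. They may share a fact that the model was never shown. Or they may be following a rule that is too complicated for the model to learn. In the first case the model should sample, and in the other two it should stop. But expert data contains no mistakes, and all three cases can look the same to a learner that sees one response at a time.

\citet{johnson} proposed to separate these cases by collecting two independent responses. When the experts know something that the model does not, they agree with each other more often than the model expects. This excess agreement gives a confidence score, which bounds the hallucination rate whenever the model is calibrated at predicting pairs. For binary outputs they also gave confidence intervals that need no calibration.

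Two questions remain for sequences. Can the guarantee be \emph{obtained} from a feasible amount of data, without assuming calibration over an exponentially large space? And can an efficient learner obtain it while abstaining only where it has to? The second question is the harder one. The learnable part of the experts' behavior may be a small region of unknown shape, surrounded by behavior that no efficient model can fit.

In this work we answer both questions, with finite-state models as the standard of what is learnable. The idea is to move the pair from the end of the prompt to the end of the model's own partial response. Our contributions are:
\begin{itemize}
\item We give a polynomial-time algorithm whose output has a bounded hallucination rate for \emph{every} expert process. The same output covers every accurate $S$-state model on that model's domain (Theorem~\ref{thm:main}). The algorithm is never shown an incorrect token, and the generator needs no expert once it is trained.
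\item We show that a generator can audit its predictions against all finite-state models at once by forking its own samples (Lemma~\ref{lem:audit}). The audit works with square roots of probabilities, which keeps errors from compounding along the sequence.
\item We prove that the guarantee cannot be obtained from single labels, or from polynomially many pairs of complete responses (Proposition~\ref{prop:whole}). Under the learning with errors assumption, it cannot be obtained efficiently from forked demonstrations either (Theorem~\ref{thm:lwe}).
\end{itemize}
All proofs are in Appendix~\ref{app}.

\section{Pairs Of Next Tokens Measure How Risky A Response Is}

Let $\Sigma$ be an alphabet of size $V\ge2$, and let responses be strings $x\in\Sigma^H$. The experts share a random variable $Z$, which represents everything they know and the learner cannot see. Given $Z$ and a prefix $h$, an expert draws the next token from $p_Z(\cdot|h)$. We write $p_Z(x)=\prod_t p_Z(x_t|x_{<t})$. The law of $Z$ and all the conditionals are arbitrary.

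A \emph{generator} $q$ emits token $a$ after prefix $h$ with probability $q(a|h)$, and abstains with the remaining probability $1-\sum_a q(a|h)$. Thus $q(y)=\prod_t q(y_t|y_{<t})$ is the probability that it produces the prefix $y$. Its coins are independent of $Z$. Following \citet{johnson}, we say that it \emph{hallucinates} if it emits a token to which $p_Z$ gives probability zero.

\subsection{Two Labels Give A Sharp Bound}

\begin{definition}
A \textbf{pair query} at a prefix $h$ draws a fresh $Z$ and returns two independent tokens $Y_1,Y_2\sim p_Z(\cdot|h)$. For $y=ha$, the \textbf{pair moments} are
\[
M(y)=(m(y),m_2(y))=\big(\E\,p_Z(a|h),\ \E\,p_Z(a|h)^2\big).
\]
The \textbf{doubt} about the last token of $y$ is $c(y)=1-m(y)^2/m_2(y)$, or $1$ if $m(y)=0$. The \textbf{total doubt} of $y$ is $R(y)=\sum_{t=1}^{|y|}c(y_{\le t})$.
\end{definition}

One pair query gives the unbiased estimate $(\one\{Y_1=a\},\one\{Y_1=Y_2=a\})$ of $M(ha)$. The ratio $m^2/m_2$ is the cheat-corrected confidence of \citet{johnson}, applied to a single token. Their bound and a union bound give the first half of the next statement. The second half says that nothing better follows from these moments.

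\begin{proposition}\label{prop:doubt}
Every response satisfies $P[p_Z(x)=0]\le\min\{1,R(x)\}$. For any $x$ and any attainable pair moments along $x$, some expert process with those moments achieves equality.
\end{proposition}

So an ideal generator with budget $\beta$ would sample from $m$ and stop before its total doubt exceeds $\beta$. But $M$ is an arbitrary table of exponential size, and we cannot hope to learn all of it. Even a token with zero doubt may be an unlearnable function of its prefix.

\subsection{Safe Generators Can Still Be Useless}

A generator that always abstains never hallucinates. To rule this out, we compare against simple models that are right wherever they choose to speak.

\begin{definition}\label{def:model}
An \textbf{$S$-state pair model} is a deterministic automaton with one start state and at most $S$ states at each position. Its transitions may depend on the position, and some may be missing. Its \textbf{domain} $K$ is the set of strings it can read. Each transition carries numbers $M^\star=(m^\star,m_2^\star)\in[0,1]^2$ with $(m^\star)^2\le m_2^\star$, and the values $m^\star$ leaving any state sum to at most $1$.

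For $y\in K$, let $M^\star(y)$ be the label of the last transition. Define $c^\star$ and $R^\star$ from $M^\star$ as above, and put $\pi(y)=\prod_t m^\star(y_{\le t})$, with $\pi=0$ outside $K$. The model is \textbf{$\zeta$-accurate} if
\[
\sum_{ha\in K}\pi(h)\,\big|M^\star(ha)-M(ha)\big|^2\le\zeta .
\]
\end{definition}

Here $|\cdot|$ is the Euclidean norm. Accuracy says nothing about the experts outside $K$, and the learner is not told $K$. The definition covers any recurrent model with $\log_2S$ bits of deterministic memory. It includes noisy parities, which are believed to be hard to learn from independent samples even when $K$ contains every string \citep{kearns}.

\section{Safety And Coverage In Polynomial Time}

\subsection{One Generator Covers Every Accurate Finite-State Model}

Running times count arithmetic operations on real numbers. Square roots and symmetric eigendecompositions are allowed at polynomial cost.

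\begin{theorem}\label{thm:main}
Let $S\ge1$, $\beta\in[0,1]$ and $\eps,\delta\in(0,1/2)$. Algorithm~\ref{alg} uses $\poly(S,H,V,1/\eps,\log(1/\delta))$ time and pair queries, and returns a generator $q$ whose conditionals can be computed in polynomial time without queries. For every expert process, the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item \textbf{Safety.} The probability that $q$ hallucinates is at most $\beta+\eps$. Moreover,
\[
\E_Z\sum_{x\in\Sigma^H}\big(q(x)-p_Z(x)\big)_+\le\sqrt{H(\beta+\eps)} .
\]
\item \textbf{Coverage.} Simultaneously for every $\zeta$-accurate $S$-state pair model,
\[
\sum_{x\in K\cap\Sigma^H:\ R^\star(x)\le\beta}\big(\pi(x)-q(x)\big)_+\le\eps .
\]
Here $\zeta=1/\poly(H,V,1/\eps)$ does not depend on $S$.
\end{enumerate}
Every queried prefix is sampled from the generator that is being trained.
\end{theorem}

The case $\beta=0$ is the easiest to read. Suppose a finite-state model knows the experts' next-token probabilities exactly on its domain. Then, up to an $\ell_1$ error that we can make inverse-polynomially small,
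\[
\pi\ \le\ q\ \le\ p_Z .
\]
The right inequality says that any undesirable set of responses is no more likely under $q$ than under the experts. The left one says that $q$ keeps the diversity of $\pi$, whose support may contain exponentially many responses that were never seen in training. It holds for all such $\pi$ at once, even if the union of their domains needs far more than $S$ states.

For general $\beta$, suppose some accurate model completes a response within budget with probability $\rho>\eps$. Then restarting $q$ after each abstention gives a generator that always answers, with hallucination rate at most $(\beta+\eps)/(\rho-\eps)$. Appendix~\ref{app:prompts} adds visible prompts from an arbitrary distribution.

\subsection{A Generator Can Audit Itself By Forking Its Own Samples}

We train one position at a time. Suppose $q$ has been fixed on the earlier positions, and let $r$ be a prediction error at the current one. We want to know whether some automaton detects a pattern in $r$, but there are exponentially many automata to try.

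Our approach is to weight the errors by $\sqrt{\pi q}$. A weighted sum of errors is then an ordinary inner product between $\sqrt{q}\,r$, which we can probe, and $\sqrt\pi$, which has low rank because the automaton is deterministic. For $F:\Sigma^t\to\R$, write $\|F\|$ and $\ip{\cdot}{\cdot}$ for the unweighted $\ell_2$ norm and inner product. We say that $F$ has \emph{cut rank} at most $S$ if, for each $0\le s<t$, the matrix $(F(hf))_{h\in\Sigma^s,\,f\in\Sigma^{t-s}}$ has rank at most $S$.

\begin{lemma}\label{lem:audit}
Let $\nu$ be a generator on $\Sigma^t$ and let $r:\Sigma^t\to[-1,1]$. Suppose we can compute the conditionals of $\nu$ and obtain independent unbiased estimates of $r(y)$ with values in $[-1,1]$. Put $A=\sqrt\nu\,r$ and let $\lambda\in(0,1)$. With $\poly(t,V,1/\lambda,\log(1/\delta))$ such calls and other operations, we can find orthonormal, efficiently computable functions $\psi_1,\dots,\psi_k$ on $\Sigma^t$, with $k\le1/\lambda$, such that with probability at least $1-\delta$,
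\[
|\ip FA|\le t\sqrt{3\lambda S}+\Big(\sum_{i=1}^k\ip{\psi_i}{A}^2\Big)^{1/2}
\]
for every $F$ with $\|F\|\le1$ and cut rank at most $S$.
\end{lemma}

So it suffices to check a short list of directions. We find them by sweeping backward through the string. At each cut we sample one prefix and two continuations from $\nu$, and keep the directions in which the two resulting errors covary.

The weights $\sqrt{\pi q}$ depend on our own earlier mistakes, so one might expect those mistakes to compound. They do not, because we use the audit to bound a \emph{squared} error. A nonnegative quantity that is small under these weights is also small under $\pi$, on the prefixes where $q$ has so far kept up with $\pi$.

\subsection{Training On Pairs One Position At A Time}

The learner keeps predictions $\hat M(ha)=(\hat m(ha),\hat m_2(ha))$. For each $h$ they lie in the convex set $\mathcal C$ where $\hat m(h\,\cdot)$ is a probability vector and $\hat m_2(h\,\cdot)\in[0,1]^\Sigma$. Set
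\begin{equation}\label{eq:params}
\tau=\frac{\eps}{8VH},\quad \eta=\frac{\eps\tau^2}{2H},\quad \gamma=\frac{\eps\eta^2}{20VH},\quad \zeta=\gamma^2,\quad \lambda=\frac{\gamma^2}{12SH^2},\quad \theta=\frac{\gamma\sqrt\lambda}{6}.
\end{equation}
Whenever $\hat m(y)\ge\tau$, define
\[
w(y)=\frac{\hat m(y)}{\max\{\hat m_2(y),\hat m(y)^2\}},\qquad \hat c(y)=1-w(y)\hat m(y).
\]
Thus $\hat c\in[0,1]$ is the predicted doubt and $w\le1/\hat m$. Call $y$ \emph{allowed} if all its nonempty prefixes have $\hat m\ge\tau$ and their predicted doubts sum to at most $\beta+\eps/2$. The generator is
\begin{equation}\label{eq:q}
q(a|h)=\hat m(ha)\,\one\{ha\text{ is allowed}\}.
\end{equation}

\begin{algo}[Training with pair queries]\label{alg}
For $t=1,\dots,H$, let $\nu(ha)=q(h)/V$ on $\Sigma^t$, and initialize $\hat M=(1/V,0)$ there. Write $e=M-\hat M$ for the current error and $\ip ge_\nu=\sum_y\nu(y)\,g(y)\cdot e(y)$. Repeat the following steps.
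\begin{enumerate}
\item Form the \emph{safety direction} $g_0(ha)=\frac\tau3\,q(a|h)\,\big(-2w(ha),\,w(ha)^2\big)$ from the current predictions. It is zero when $ha$ is not allowed.
\item Let $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=\hat M/2$. For $j=1,2,3$, apply Lemma~\ref{lem:audit} to $r=d_j\cdot e$. For each returned $\psi$, form the two \emph{coverage directions} $\pm d_j\,\psi/\sqrt\nu$, which are zero where $\nu=0$.
\item Estimate $\ip ge_\nu$ to within $\theta$ for each of these directions $g$. If every estimate is below $2\theta$, fix $\hat M$ on $\Sigma^t$ and go to the next $t$.
\item Otherwise take a $g$ whose estimate is at least $2\theta$. For every $h$, replace $\hat M(h\,\cdot)$ by the Euclidean projection of $(\hat M+\theta g)(h\,\cdot)$ onto $\mathcal C$.
\end{enumerate}
\end{algo}

The predictions are stored as a list of updates and evaluated on demand. Safety uses only the direction $g_0$. It therefore also holds if we start from a pretrained model or add directions proposed by a neural network.

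\section{Paired Demonstrations Are Not Enough}

Algorithm~\ref{alg} uses two labels, places them in the middle of a response, and lets the learner write the prefix. We now show that each choice matters.

\subsection{Single Labels And Complete Responses Carry Too Little Information}

\begin{proposition}\label{prop:whole}
Let $V=2$, $S=1$, $\beta,\eps\le1/8$ and $\delta\le1/4$. No algorithm achieves safety and coverage for every expert process if each query returns only one token. If each example consists of $k\ge2$ independent complete responses that share $Z$, then at least $2^{H-1}/k^2$ examples are necessary.
\end{proposition}

The example behind this result also shows how much the calibration hypothesis asks of a sequence model. There, the uniform model of response pairs is within $2^{-(H-1)}$ of the true pair distribution in total variation. It gives every response a cheat-corrected confidence of $1$, and it hallucinates half the time.

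\subsection{Forked Demonstrations Can Hide What Is Learnable}

A natural repair is to let the two experts share a prefix that an expert wrote. In a \emph{forked demonstration}, the learner chooses $s<H$ and a fresh $Z$ is drawn. The learner then sees a prefix $h\sim p_Z$ of length $s$, followed by two independent completions from $p_Z(\cdot|h)$. Such data exposes the example in Proposition~\ref{prop:whole}, but it meets a computational barrier.

We use the decision form of the \emph{learning with errors} (LWE) assumption \citep{regev}. For some polynomially bounded modulus $Q=Q(n)$ and some efficiently computable distribution $\chi$ supported on at most half of $\Z_Q$, no polynomial-time algorithm distinguishes samples $(u,\,u\cdot\mathbf s+\xi)$ from uniform ones with non-negligible advantage. Here $\mathbf s\in\Z_Q^n$ is a uniform secret, and each sample has a fresh uniform $u$ and a fresh $\xi\sim\chi$. The usual rounded Gaussian meets the support condition once a negligible tail is removed.

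\begin{theorem}\label{thm:lwe}
Under the LWE assumption, no algorithm that uses forked demonstrations and runs in time $\poly(S,H,V,1/\eps)$ returns an efficiently samplable generator with safety and coverage for every expert process. This holds for $\beta=0$ and $\delta=1/10$, even if coverage is required only for $0$-accurate models.
\end{theorem}

A fork reveals structure through the covariance between its two branches. In our construction, a rare kind of expert behavior contributes exactly the opposite covariance. Hiding a signal of size $\alpha$ in this way takes behavior of frequency about $\alpha^2$, up to polynomial factors. That behavior is hidden in turn by something of frequency about $\alpha^4$, and after logarithmically many rounds nothing detectable remains. Algorithm~\ref{alg} is immune because it draws both branches itself, so only the final labels come from the experts.

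\section{Related Work}

\textbf{Uncertainty via repeated labels.} The paired data, the confidence score and the notion of hallucination come from \citet{johnson}. \citet{ahdritz} developed higher-order calibration from $k$ labels per input. Their guarantees describe uncertainty within the groups that a predictor distinguishes, whereas coverage requires us to discover good groups among exponentially many prefixes. The single-label part of Proposition~\ref{prop:whole} is the indistinguishability argument of \citet{barber}.

\textbf{Hallucination and abstention.} \citet{kv} and \citet{das} give lower bounds on hallucination for models trained on ordinary samples. \citet{hanneke} avoid invalid outputs under misspecification, using an oracle that labels outputs as invalid and an optimization oracle for the model class. We use neither oracle. Our objective is a generative version of reliable agnostic learning \citep{kkm}.

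\textbf{Learning sequence models with queries.} \citet{angluin} learns deterministic automata from membership and equivalence queries. \citet{kakade} introduced conditional queries for hidden Markov models, and \citet{liu} used them to learn every low-rank distribution. \citet{golowich} learn models of approximately low logit rank from logit queries. The last three works treat richer classes than ours, but assume that the \emph{entire} source lies in, or very near, the class. Theorem~\ref{thm:main} allows most of the source to be unlearnable, and guarantees that the generator stays out of that part.

\textbf{Uncertainty via auditing.} The update loop is the boosting argument for multicalibration \citep{hkrr}. \citet{jung} calibrate higher moments, and \citet{gopalan} combine a fixed family of tests with tests that depend on the predictions, as we do. Training one position at a time on the learner's own prefixes follows \citet{ross}. \citet{ortega} explain why imitation with hidden expert knowledge calls for interventions.

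\textbf{Other uses of forks.} Estimating a covariance from two inputs with a common prefix goes back to Fourier learning \citep{km}. The sweep in Lemma~\ref{lem:audit} is the tensor-train singular value decomposition \citep{oseledets}. It has been used to learn matrix product states from quantum copies \citep{cramer}, including agnostically \citep{bakshi}. What we add is that a generator's own samples and likelihoods implement this sweep for $\sqrt q\,r$, and that the resulting weights suffice for coverage.

\section{Discussion}

Pairs of expert labels are enough to train a sequence generator that is safe for every source and covers all of the source's finite-state behavior. The pairs need to be collected on the learner's own prefixes, in the sense that the demonstration formats of Section~4 provably fail.

The result has limits. Our polynomials are large, and we have not tried to optimize them. Total doubt is conservative when the experts' wording varies with $Z$, or when many tokens depend on the same hidden fact. Finally, the square root of a hidden Markov model's probabilities need not have low rank. Our proof therefore does not extend coverage to general models with hidden states, and we leave that question open.

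\appendix
\section{Details And Proofs Of Theoretical Results}\label{app}

Every quantity that we estimate has an unbiased estimator with polynomially bounded second moment. The median of means estimates a scalar of variance at most $B$ to within $\iota$, with failure probability $\delta'$, from $O((1+B/\iota^2)\log(1/\delta'))$ samples. We apply it entrywise, with fresh samples each time.

\subsection{Total Doubt Is Sharp}

\begin{proof}[Proof of Proposition~\ref{prop:doubt}]
Let $P_t=p_Z(x_t|x_{<t})$, with moments $(m,m_2)$. If $m=0$ for some $t$, both claims are immediate. Otherwise Cauchy--Schwarz gives $m^2\le m_2\,P[P_t>0]$, so $P[P_t=0]\le c(x_{\le t})$. A union bound gives the inequality.

For equality, let $Z$ be uniform on a circle of length one, and lay arcs of lengths $c(x_{\le t})$ end to end. Set $P_t=0$ on the $t$-th arc and $P_t=m_2/m\le1$ elsewhere, giving the remaining probability to another token. This $P_t$ has moments $(m,m_2)$, and the arcs cover length $\min\{1,R(x)\}$.
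\end{proof}

\subsection{Auditing Against All Low-Rank Tests}

\begin{proof}[Proof of Lemma~\ref{lem:audit}]
We build subspaces $U_s\subseteq\R^{\Sigma^{t-s}}$ for $s=t,t-1,\dots,0$, starting from $U_t=\R$. Each has dimension at most $1/\lambda$. We store an orthonormal basis of $U_s$ as the coordinates of a vector-valued function $\phi_s$.

\emph{One step.} Let $\tilde U_s=\R^\Sigma\otimes U_{s+1}$. It has the orthonormal basis $\tilde\phi_s(af)=\mathbf e_a\otimes\phi_{s+1}(f)$, where $\mathbf e_a$ is a standard basis vector. Put
\[
v(h)=\sum_{f\in\Sigma^{t-s}}A(hf)\,\tilde\phi_s(f),\qquad G=\sum_{h\in\Sigma^s}v(h)v(h)^\top .
\]
By Bessel's inequality, $\operatorname{tr}G\le\|A\|^2\le1$.

To estimate $G$, run $\nu$ for $s$ steps to get $h$, and continue it twice independently to get $f$ and $f'$. Using an estimate $\tilde r$ of $r$, form
\[
W=\frac{\tilde r(hf)\,\tilde\phi_s(f)}{\sqrt{\nu(f|h)}},
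\]
and form $W'$ in the same way from $f'$ and an independent estimate. A run that abstains contributes zero. Since $\nu(hf)=\nu(h)\nu(f|h)$, we have $\sqrt{\nu(h)}\,\E[W|h]=v(h)$. Conditional independence gives $\E[WW'^\top]=G$. Also
\[
\E\big[|W|^2\mid h\big]\le\sum_f|\tilde\phi_s(f)|^2=\dim\tilde U_s\le V/\lambda,
\]
so $\E\|WW'^\top\|_F^2\le(V/\lambda)^2$. Polynomially many samples therefore give a symmetric $\hat G$ with $\|\hat G-G\|_{\mathrm{op}}\le\lambda$, except with probability $\delta/t$.

Let $U_s\subseteq\tilde U_s$ correspond to the eigenvectors of $\hat G$ with eigenvalue above $2\lambda$. By Weyl's inequality, $G$ has at least $\dim U_s$ eigenvalues above $\lambda$. Hence $\dim U_s\le1/\lambda$. Every unit vector $u$ orthogonal to the retained eigenvectors satisfies
\begin{equation}\label{eq:discard}
u^\top Gu\le3\lambda .
\end{equation}
The function $\phi_s$ is a stored matrix times $\tilde\phi_s$, so it can be evaluated with $t-s$ matrix products. We return the coordinates of $\phi_0$.

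\emph{The bound.} Let $\Pi_s$ be the orthogonal projection of $\R^{\Sigma^t}$ onto $\R^{\Sigma^s}\otimes U_s$. Then $\Pi_t=I$, and $\Pi_{s+1}$ is the projection onto $\R^{\Sigma^s}\otimes\tilde U_s$. Write
\[
A=\Pi_0A+\sum_{s=0}^{t-1}E_s,\qquad E_s=(\Pi_{s+1}-\Pi_s)A .
\]
As a matrix at cut $s$, $E_s$ consists of the rows of $A$ projected onto $\tilde U_s\cap U_s^\perp$. By \eqref{eq:discard} its operator norm is at most $\sqrt{3\lambda}$. At the same cut, $F$ has nuclear norm at most $\sqrt S\,\|F\|\le\sqrt S$. Thus $|\ip F{E_s}|\le\sqrt{3\lambda S}$. Finally, $|\ip F{\Pi_0A}|\le\|\Pi_0A\|=(\sum_i\ip{\psi_i}A^2)^{1/2}$.
\end{proof}

\subsection{Proof Of Safety And Coverage}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: each stage ends quickly.} A pair query at $h$ gives an unbiased estimate of $e(ha)$ with both coordinates in $[-1,1]$. The resulting estimates of $d_j\cdot e$ lie in $[-1,1]$, as Lemma~\ref{lem:audit} requires.

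Every direction $g$ satisfies $\sum_y\nu(y)|g(y)|^2\le1$. For a coverage direction this follows from $|d_j|\le1$ and $\|\psi\|=1$. For the safety direction, $q(a|h)w\le1$ and $w\le1/\tau$ give $|g_0|\le\frac\tau3(2+1/\tau)\le1$. So sampling $y\sim\nu$ and making one query estimates $\ip ge_\nu$ with second moment at most $2$.

Suppose all estimates have their stated accuracy. An update then uses a direction with $\ip ge_\nu\ge\theta$. Since $M(h\,\cdot)\in\mathcal C$ and $\nu(ha)$ does not depend on $a$, projection cannot increase $\sum_y\nu|e|^2$. This sum therefore falls by at least $2\theta\cdot\theta-\theta^2=\theta^2$ in each update. It starts at most $2$, so a stage makes at most $2/\theta^2$ updates.

We divide $\delta$ among the polynomially many estimates. If a bound on dimensions or updates is ever exceeded, we stop and return the generator that always abstains. To evaluate $q(\cdot|h)$, we move along $h$ and replay each stage's updates for all $V$ next tokens. This takes polynomial time.

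From now on assume that all estimates succeeded. At the end of each stage, every direction satisfies $\ip ge_\nu\le3\theta$.

\emph{Step 2: safety.} Consider the following sum over all allowed nonempty strings $y=ha$:
\[
\mathcal R=\sum_y q(y)\,\E_Z\big(1-w(y)\,p_Z(a|h)\big)^2 .
\]
The square is nonnegative, and it equals $1$ when $p_Z(a|h)=0$. Hence $\mathcal R$ bounds the expected number of hallucinated tokens. Expanding it gives
\[
\E_Z(1-wp_Z)^2=\big(1-2w\hat m+w^2\hat m_2\big)+(-2w,w^2)\cdot e\ \le\ \hat c+(-2w,w^2)\cdot e,
\]
because $w\hat m_2\le\hat m$. The sum $\sum_yq(y)\hat c(y)$ is the expected total predicted doubt of a run, which is at most $\beta+\eps/2$ by \eqref{eq:q}. At each length $t$, the remaining term contributes
\[
\sum_{y\in\Sigma^t}q(y)\,(-2w,w^2)\cdot e=\frac{3V}{\tau}\ip{g_0}{e}_\nu\le\frac{9V\theta}{\tau}\le\frac{\eps}{2H}.
\]
Thus $\mathcal R\le\beta+\eps$, which proves the hallucination bound.

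For the second bound, observe that
\[
\big(q(ha)-p_Z(ha)\big)_+\le q(h)\big(q(a|h)-p_Z(a|h)\big)_++\big(q(h)-p_Z(h)\big)_+\,p_Z(a|h).
\]
The first term vanishes unless $ha$ is allowed. In that case $w\le1/q(a|h)$, so it is at most $q(ha)\,|1-w\,p_Z(a|h)|$. Summing over strings and iterating over lengths gives
\[
\sum_{x\in\Sigma^H}(q(x)-p_Z(x))_+\le\sum_yq(y)\,|1-w(y)\,p_Z(a|h)| .
\]
Since $\sum_yq(y)\le H$, Cauchy--Schwarz bounds the expectation of the right side by $\sqrt{H\mathcal R}$.

\emph{Step 3: the predictions agree with every accurate model.} Fix a $\zeta$-accurate $S$-state pair model and a stage $t$. Let $A_j=\sqrt\nu\,(d_j\cdot e)$ at the end of that stage. Both signs of every coverage direction were tested, so $|\ip\psi{A_j}|\le3\theta$ for each $\psi$ returned for $A_j$. Lemma~\ref{lem:audit} and \eqref{eq:params} give
\begin{equation}\label{eq:passed}
|\ip F{A_j}|\le H\sqrt{3\lambda S}+3\theta/\sqrt\lambda=\gamma
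\end{equation}
for every $F$ of norm at most $1$ and cut rank at most $S$.

On $\Sigma^t$, define three functions that vanish outside $K$:
\[
F_0(ha)=\sqrt{\pi(h)/V}\ \one\{ha\in K\},\qquad F_1=m^\star F_0,\qquad F_2=m_2^\star F_0 .
\]
Each has norm at most $1$. At a cut $s<t$, the row indexed by $h'\in\Sigma^s$ is zero if $h'\notin K$. Otherwise it is $\sqrt{\pi(h')}$ times a vector determined by the state that $h'$ reaches. So each function has cut rank at most $S$.

On $K$, put $D=M^\star-\hat M$. Then $|D|\le\sqrt2$ and
\[
|D|^2=D\cdot e+D\cdot(M^\star-M),\qquad D\cdot e=m^\star(d_1\cdot e)+m_2^\star(d_2\cdot e)-2\,(d_3\cdot e).
\]
Multiply by $F_0\sqrt\nu$ and sum. By \eqref{eq:passed}, the term $D\cdot e$ contributes
\[
\ip{F_1}{A_1}+\ip{F_2}{A_2}-2\ip{F_0}{A_3}\le4\gamma .
\]
By Cauchy--Schwarz and accuracy, the other term contributes at most $\sqrt{2\zeta/V}\le\gamma$. Therefore
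\begin{equation}\label{eq:hell}
\sum_{ha\in K\cap\Sigma^t}\sqrt{\pi(h)\,q(h)}\ |D(ha)|^2\le5V\gamma .
\end{equation}

\emph{Step 4: coverage.} Call a nonempty $y\in K$ \emph{good} if $m^\star(y)\ge2\tau$ and $|D(y)|\le\eta$. A good string has $\hat m\ge\tau$ and $\hat m\ge(1-\eta/(2\tau))\,m^\star$. Since $m_2^\star\ge4\tau^2$, it also satisfies
\[
1-\hat c=\min\Big\{1,\frac{\hat m^2}{\hat m_2}\Big\}\ \ge\ \frac{(m^\star)^2}{m_2^\star}\Big(1-\frac{2\eta}{m^\star}-\frac{\eta}{m_2^\star}\Big)\ \ge\ 1-c^\star-\frac{\eta}{\tau^2},
\]
where the minimum is $1$ if $\hat m_2=0$. Thus $\hat c\le c^\star+\eps/(2H)$.

Call $y\in K$ \emph{clean} if $R^\star(y)\le\beta$ and all its nonempty prefixes are good. Every nonempty prefix of a clean string is allowed, so
\begin{equation}\label{eq:clean}
q(y)\ge\Big(1-\frac{\eta}{2\tau}\Big)^H\pi(y)\ge\Big(1-\frac\eps4\Big)\pi(y).
\end{equation}
Clean responses therefore contribute at most $\eps/4$ to the coverage sum.

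Any other $x\in K$ with $R^\star(x)\le\beta$ has a prefix $ha$ such that $h$ is clean and $ha$ is not good. The responses extending $ha$ have total $\pi$-mass at most $\pi(ha)$. Prefixes with $m^\star(ha)<2\tau$ contribute at most $2\tau VH=\eps/4$ in total. For the others, $|D(ha)|>\eta$, and \eqref{eq:clean} gives $q(h)\ge\pi(h)/4$. Hence
\[
\pi(ha)\le\pi(h)\le2\sqrt{\pi(h)q(h)}\ |D(ha)|^2/\eta^2 .
\]
By \eqref{eq:hell}, these contribute at most $10VH\gamma/\eta^2=\eps/2$. The three contributions sum to $\eps$. The event on which the estimates succeed does not depend on the pair model, so the bound holds for all of them at once.
\end{proof}

\subsection{Adding Prompts}\label{app:prompts}

Suppose the learner can draw visible prompts $X$ from an arbitrary distribution, and a pair query at $(X,h)$ draws $Z$ from its conditional law given $X$. Let $\mathcal G$ be a finite list of efficiently decidable sets of prompts. Run the same algorithm with $X$ included in every prefix, and with an expectation over $X$ included in every sum. Replace each $\psi(y)$ by the functions $\one_B(X)\psi(y)$ for $B\in\mathcal G$. The running time is now also polynomial in $|\mathcal G|$, and each prompt is used for at most two queries.

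Safety then holds on average over $X$. Coverage holds for every $B\in\mathcal G$, with the weight $\one_B(X)$ inserted in both the accuracy condition and the coverage sum. The only change in the proof concerns the last term of Lemma~\ref{lem:audit}. For a test $F=\one_B(X)F'(y)$ with $\|F'\|\le1$, that term becomes
\[
|\ip F{\Pi_0A}|=\Big|\sum_i\ip{F'}{\psi_i}\,\ip{\one_B\psi_i}{A}\Big|\le3\theta/\sqrt\lambda,
\]
so \eqref{eq:passed} still holds.

\subsection{Single Labels And Complete Responses}

\begin{proof}[Proof of Proposition~\ref{prop:whole}]
Consider two expert processes. In the first, every token is a fair bit. In the second, the first $H-1$ tokens are fair bits, and the last is $Z(x_{<H})$ for a uniformly random function $Z:\{0,1\}^{H-1}\to\{0,1\}$.

The first process has a $0$-accurate one-state model with zero doubt. Coverage therefore requires $q(\Sigma^H)\ge7/8$. In the second, every response has $P[p_Z(x)=0]=1/2$, so safety requires $q(\Sigma^H)\le2(\beta+\eps)\le1/2$. A successful algorithm thus distinguishes the processes with advantage at least $1-2\delta\ge1/2$.

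A single label at any prefix is a fair bit under both processes, which proves the first claim. For the second, $k$ complete responses can be coupled to agree under the two processes unless two of them share their first $H-1$ bits. This has probability at most $k^2/2^H$. So $n$ examples give advantage at most $nk^2/2^H$.
\end{proof}

\subsection{Hardness Of Learning From Forked Demonstrations}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Take $\Sigma=\Z_Q$, $N=n+1$ and $L=\lceil\log_2n\rceil$. A response has $L$ blocks and one final token. Each block has $n$ \emph{padding} tokens followed by a \emph{payload} $y=(u,b)\in\Z_Q^N$. Draw independent secrets $\mathbf s_1,\dots,\mathbf s_L$, which stay fixed across examples. Put
\[
\chi_j(y)=\chi(b-u\cdot\mathbf s_j)\in[0,1],\qquad \alpha_j=\frac{2^{-2^{L-j}}}{4NQ^3},\qquad \kappa_j=\frac{4Q^2\alpha_j^2}{1+4Q^2\alpha_j^2}.
\]
The mean of $\chi_j$ on uniform payloads is $1/Q$. Also $\alpha_1\le2^{-n/2}$, and for $j\ge2$,
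\begin{equation}\label{eq:cancel}
(1-\kappa_j)\,\alpha_j^2=\frac{\kappa_j}{4Q^2},\qquad N\kappa_j\le\frac{\alpha_{j-1}}{Q}.
\end{equation}

\emph{The expert process.} The variable $Z$ decorates the tree of prefixes, using independent randomness at different nodes. Each node at the end of a block carries a hidden \emph{alarm} bit. A block is \emph{armed} if the alarm just before it is $1$. The first block is never armed. The final token equals the last alarm.

Padding tokens are always uniform. Payload tokens are uniform except on the frozen paths described next. In an armed block $j$, an unfrozen node that is about to emit a payload token may \emph{fire}, with a probability specified below. A node that fires still emits a uniform token $a$. For each $a$, however, $Z$ fixes an independent uniform completion $y^a$ of the payload, and the expert follows it deterministically. We call this path \emph{frozen}. Its alarm is $\one\{\sigma_a=1\}$, where the signs $\sigma\in\{-1,1\}^Q$ have law
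\[
2^{-Q}\Big(1-Q^{-2}\sum_{a<a'}\sigma_a\sigma_{a'}\,\chi_j(y^a)\,\chi_j(y^{a'})\Big).
\]
This is a probability distribution. Each sign is fair, and two distinct signs have joint law
\begin{equation}\label{eq:signs}
\tfrac14\big(1-Q^{-2}\sigma_a\sigma_{a'}\chi_j(y^a)\chi_j(y^{a'})\big).
\end{equation}
A payload $y$ that is completed without firing gets an independent alarm of probability $\alpha_j\chi_j(y)$. Conditionals at unreachable nodes are arbitrary.

Let $\rho_j$ be the probability that a single response has alarm $1$ after block $j$. Its payloads are uniform whether or not it fires. So $\rho_j$ is a weighted average of $1/2$ and $\alpha_j/Q$, and $\rho_j\ge\alpha_j/Q$. For $j\ge2$, choose the firing probabilities so that an armed block fires at its $d$-th payload token with probability $\kappa_j(1-\kappa_j)^{d-1}/\rho_{j-1}$. By \eqref{eq:cancel} these numbers sum to at most $1$. Averaging over whether the block is armed, each position then fires with probability $\kappa_j$, given that no earlier position in the block has fired.

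Let $\mathcal E_j$ be the process with $\chi_1,\dots,\chi_j$ replaced by the constant $1/Q$. The numbers $\rho_i$ and the firing probabilities are the same in all these processes.

\emph{A learner distinguishes $\mathcal E_0$ from $\mathcal E_L$.} Set $S=Q$, $\beta=0$ and $\eps=2^{-L}\alpha_L/(4Q)$, so that $1/\eps$ is polynomial in $n$.

In $\mathcal E_0$, let $K$ contain the prefixes in which every completed payload has $\chi_j(y)=0$ and the final token, if present, is $0$. No alarm occurs along these prefixes, so their conditionals do not depend on $Z$. An automaton recognizes $K$ by keeping a running inner product modulo $Q$. This gives a $0$-accurate $Q$-state model with zero doubt and total mass at least $2^{-L}$. Coverage requires $q(\Sigma^H)\ge\frac34\,2^{-L}$.

In $\mathcal E_L$, fix any response $x$. Condition on $p_Z(x_{<H})>0$ and on whether its last payload fired. The last alarm then has probability either $1/2$ or $\alpha_L/Q$. Hence $P[p_Z(x)=0]\ge\alpha_L/Q$, and safety requires $q(\Sigma^H)\le\frac14\,2^{-L}$.

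Since $2^{-L}\ge1/(2n)$, polynomially many runs of $q$ tell these cases apart. It remains to show that forked demonstrations from $\mathcal E_{j-1}$ and $\mathcal E_j$ are computationally indistinguishable. For $j=1$, a single demonstration differs by at most $2\alpha_1$ in total variation, which is negligible.

\emph{Simulating a hybrid for $j\ge2$.} Given a challenge sample $(u,b)$, draw a uniform $i\in\Z_Q$, and output $y=(u,b+i)$ with the \emph{hint} $\one\{i=0\}$. The payload $y$ is uniform. Given $y$, the hint is $1$ with probability $\chi_j(y)$ if the challenge is LWE with secret $\mathbf s_j$, and with probability $1/Q$ if it is uniform. We use $\chi_j$ below for whichever function applies.

The simulator draws $\mathbf s_{j+1},\dots,\mathbf s_L$ itself. It can simulate every block other than $j$ by sampling $Z$ only along the two responses, which needs only the marginals \eqref{eq:signs}. It can also simulate one passage through payload $j$. It first decides whether firing occurs. If so, it outputs a uniform payload and a fair alarm. If not, it outputs a hinted payload, and the alarm is the hint times an independent Bernoulli$(\alpha_j)$ bit.

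If the two responses separate before payload $j$, their passages through it are independent given whether each is armed. We simulate them separately. If the fork precedes the start of block $j$, the padding makes this happen except with probability $Q^{-n}$.

Otherwise there is only one passage through the earlier blocks. Since $\chi_1,\dots,\chi_{j-1}$ are constant, its tokens are uniform and independent of its last alarm. Suppose the responses enter payload $j$ together. We may then average over whether the block is armed. As long as they agree and have not fired, each position fires with probability $\kappa_j$. Independently, each position after the fork splits them with probability $1-1/Q$. The simulator first samples whether and where they split. If they do not split, there is one passage, which it handles as above.

Suppose they split at payload position $d$. Whether or not that position fires, the payloads $(y,y')$ are uniform subject to first differing at $d$. If it does not fire, the two branches may still fire at later positions. Their firing times are independent given whether the block is armed. Their joint law is known to the simulator and does not depend on $(y,y')$.

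There are thus three kinds of outcome: firing at $d$, no firing on either branch, and later firing on at least one branch. In the third kind, at most one alarm depends on $\chi_j$. The simulator takes that branch's payload from a hinted sample, and draws the other payload conditionally with a fair alarm.

Let $\omega_{j,d}\le1-\kappa_j$ be the probability of the second kind of outcome, given a split at $d$. It depends only on the firing probabilities. We complete the construction by scaling the correlation term in the sign law at position $d$ of block $j$ by the factor $\omega_{j,d}/(1-\kappa_j)\in[0,1]$. That is, this factor multiplies $Q^{-2}$ there and in \eqref{eq:signs}. The law remains a distribution with fair marginals, so nothing above changes.

Write the two alarms as signs $(\sigma,\sigma')$. Let $B_p(1)=p$ and $B_p(-1)=1-p$. Given $(y,y')$, the first two kinds of outcome together assign them probability
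\[
\omega_{j,d}\,B_{\alpha_j\chi_j(y)}(\sigma)\,B_{\alpha_j\chi_j(y')}(\sigma')
+\frac{\kappa_j}{4}\Big(1-\frac{\omega_{j,d}}{(1-\kappa_j)\,Q^2}\,\sigma\sigma'\chi_j(y)\chi_j(y')\Big).
\]
The coefficient of $\sigma\sigma'\chi_j(y)\chi_j(y')$ is
\[
\omega_{j,d}\Big(\alpha_j^2-\frac{\kappa_j}{4(1-\kappa_j)Q^2}\Big)=0,
\]
by \eqref{eq:cancel}. What remains is a mixture. With weight $\kappa_j$, the alarms are independent fair bits. With weight $\omega_{j,d}$, they are $(1,0)$ with probability $\alpha_j\chi_j(y)$, $(0,1)$ with probability $\alpha_j\chi_j(y')$, and $(0,0)$ otherwise.

To sample the last component, choose one branch uniformly and give it a hinted payload. Let its alarm be the hint times an independent Bernoulli$(2\alpha_j)$ bit. Draw the other payload uniformly subject to first differing at $d$, and give it alarm $0$.

The simulator therefore produces $\mathcal E_{j-1}$ from LWE samples and $\mathcal E_j$ from uniform samples, up to negligible error, for any adaptively chosen fork positions. There are only $L$ hybrids, so the distinguisher above contradicts the LWE assumption.
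\end{proof}

\end{document}
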